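# Sharp Rates for Distributed Resource Allocation with Random Demands via Green Function Comparison

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the inner solver of the DiSCRN algorithm of Anderson and Martínez, a Laplacian-gradient iteration that is restarted from independent random demands. We ask how fast the solver removes this randomness when the costs are not quadratic. Let $r_k$ be the root-mean-square error after $k$ steps of linear averaging on the same network. We prove that (i) the variance of the nonlinear iteration decays like that of linear averaging, on every graph; (ii) the error caused by the random demands is at most a constant times the running mean $(r_0+\dots+r_{k-1})/k$; and (iii) this running mean is attained on vertex-transitive graphs, by a bias that no batch size removes. The constants do not depend on the network, and the demands need only finite variance. On large $d$-dimensional tori, the worst mean-square error per agent after a warm start has order $k^{-d/2}$ for $d\le3$, $k^{-2}\log^2k$ for $d=4$, and $k^{-2}$ for $d\ge5$.

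## 1. Introduction

*Motivation.* In nested stochastic optimization over a network, each outer update requires many solutions of an inner problem. In the DiSCRN algorithm [1], the inner problem is a resource allocation. Every agent draws its own demand and takes it as its initial allocation. The agents then trade with their neighbors according to marginal costs, and the results are averaged over a batch.

The analysis in [1] treats each initial allocation as arbitrary, so its iteration count grows as the spectral gap closes. Independent demands, however, cancel locally, which suggests that far fewer iterations suffice. Nonlinear marginal costs work against this: they can turn zero-mean fluctuations into a systematic transfer of resource, which survives the batch average. We determine the size of both effects.

*Literature Review.* The iteration goes back to Ho, Servi and Suri [2]. Xiao and Boyd [3] proved linear convergence at a rate set by the spectral gap, and [4] treats time-varying graphs. These are worst-case bounds over initial conditions. Stochastic approximation methods such as [5] solve a fixed allocation problem from noisy observations, which is a different task. Rebeschini and Tatikonda [6] use Green functions to study warm starts for network flows under localized perturbations. Here every agent is perturbed.

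The closest results concern averaging from random initial values. Rates governed by the spectral density appear in [7, 8], load balancing with random inputs in [9], and edge averaging in [10]. Those dynamics are linear, apart from rounding in [9], and correspond to quadratic costs. We know of no sharp counterpart for general strongly convex costs. Our results show that the linear rates can fail for such costs.

Several tools are borrowed. Integrating in time is a standard device for nonlinear diffusion [11], and our energy estimate is a discrete Caccioppoli inequality. Sensitivity bounds are combined with concentration inequalities in surface growth [12] and in stochastic homogenization [13], where dimension four is also critical. Our linearized dynamics form a random walk whose speed depends on time and on the demands. Such walks can violate the usual bounds on transition probabilities [14], so we work with their occupation times.

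*Statement of Contributions.* We first show that the response of the accumulated marginal costs to any one demand lies between two deterministic Green functions. This gives upper and lower bounds on the variance (Theorem 1). An induction over time scales then bounds the whole error by the running mean of the linear error (Theorem 2). We construct costs that attain this bound (Theorem 3). Finally, we derive the consequences for the outer update of DiSCRN and evaluate the rates on bounded-degree graphs and on tori.

## 2. Preliminaries

We write $e_i$ for the coordinate vectors, $\mathbf 1$ for the all-ones vector, and $\|\cdot\|$ for the Euclidean norm. Inequalities, absolute values and maxima of vectors and matrices are entrywise. The letters $C,c$ denote positive absolute constants unless stated otherwise.

Let $\xi\in\mathbb R^n$ have independent, centered entries of finite variance. We use three classical facts.

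**(F1)** If $\Phi$ is $c_j$-Lipschitz in its $j$th argument for every $j$, then $\operatorname{Var}\Phi(\xi)\le\sum_jc_j^2\operatorname{Var}\xi_j$. This follows from the Efron–Stein inequality [15].

**(F2)** Two square-integrable functions of $\xi$ that are nondecreasing in every coordinate have nonnegative covariance. This is Harris's inequality [15].

**(F3)** For $w\in\mathbb R^n$, we have $\mathbb E|w^\top\xi|\ge\|w\|\min_j\mathbb E|\xi_j|/(2\sqrt2)$. Indeed, symmetrization and Khintchine's inequality with constant $1/\sqrt2$ [16] give the lower bound $\mathbb E(\sum_jw_j^2\xi_j^2)^{1/2}/(2\sqrt2)$. Jensen's inequality gives the rest.

## 3. Problem Formulation

The nested problem of [1] is

$$\mathcal P1:\quad\min_x\ \mathbb E\big[f(x,p^\star(\chi))\big],$$

where $p^\star(\chi)$ solves

$$\mathcal P2:\quad\min_{p\in\mathbb R^n}\ f(x,p)=\sum_{i=1}^nf_i(x,p_i)\quad\text{subject to}\quad\mathbf 1^\top p=P_{\rm ref}+\mathbf 1^\top\chi .$$

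The demands $\chi_i$ are independent. Since $x$ is fixed during a batch, we suppress it until Section 4.4. The inner solver is

$$p^{k+1}=p^k-\eta L\nabla f(p^k).\tag{1}$$

**Assumption 1** ***(Function Properties).*** Each $f_i$ is differentiable, and $0<\omega\le (f_i'(s)-f_i'(t))/(s-t)\le\theta$ for $s\ne t$. We set $\kappa=\theta/\omega$.

**Assumption 2** ***(Graph Properties and Step Size).*** The matrix $L$ is the Laplacian of a connected, undirected graph with positive weights. Its eigenvalues are $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$, and $0<\eta\le1/(2\theta\lambda_n)$.

**Assumption 3** ***(Random Initial Condition).*** We have $p^0=q^0+\xi$, where $q^0$ is deterministic and the $\xi_i$ are independent and centered, with variance at most $\sigma^2$. We set $\sigma_0=\min_i\mathbb E|\xi_i|$.

The *nominal trajectory* $q^k$ is the solution of (1) started at $q^0$. We write $p^\star$ for the minimizer of $f$ subject to $\mathbf 1^\top p=\mathbf 1^\top p^0$.

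The initialization in [1] has $\xi=\chi-\mathbb E\chi$ and $q^0=\mathbb E\chi+P_{\rm ref}e_1$. A start is *warm* if $\nabla f(q^0)$ is a multiple of $\mathbf 1$, so that $q^k=q^0$ for all $k$. This holds when $q^0$ solves $\mathcal P2$ for the mean demands. Section 4.4 gives a variant that does not require the means.

Our benchmark is linear averaging. Define

$$P=I-\eta\omega L,\qquad r_k=\max_i\|P^ke_i\|,\qquad R_k=\frac1k\sum_{l=0}^{k-1}r_l.\tag{2}$$

If every cost is $\omega p_i^2/2$, then $p^k-q^k=P^k\xi$, whose entries have standard deviation at most $\sigma r_k$. The number $r_k^2$ is the largest $2k$-step return probability of the walk $P$. Both $r_k$ and $R_k$ are nonincreasing, $kR_k$ is nondecreasing, and $n^{-1/2}\le r_k\le R_k\le1$.

**Example 1** ***(Batteries with Asymmetric Losses).*** Two EV drivers share one edge of unit weight, with $P_{\rm ref}=0$ and demands uniform on $[-1,1]$. Charging is more costly for the first driver and discharging for the second:

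$$f_1'(t)=t+\epsilon|t|,\qquad f_2'(t)=t-\epsilon|t|,\qquad0<\epsilon<1.$$

Starting from $p^0=\chi$, the nominal trajectory is zero, but $\mathbb Ep^1=\eta\epsilon(-1,1)^\top$. If whole regions of a network differ in this way, the same effect moves resource into modes that relax slowly.

## 4. Analysis of the Algorithm

Assumptions 1–3 hold throughout.

### 4.1. Comparison of Inner-Loop Trajectories

Set $a=1/\kappa$, $\Lambda=\eta\theta L$ and $Q=I-\Lambda$, so that $P=I-a\Lambda$. The spectrum of $\Lambda$ lies in $[0,1/2]$. Hence $P$ and $Q$ are symmetric, stochastic and positive definite, and $Q\ge I/2$ entrywise. Define the Green functions

$$G_k^-=a\sum_{l=0}^{k-1}P^l,\qquad G_k^+=\sum_{l=0}^{k-1}Q^l .$$

They satisfy $\Lambda G_k^-=I-P^k$ and $\Lambda G_k^+=I-Q^k$. A diagonal matrix $A$ is *admissible* if its diagonal entries lie in $[a,1]$. In that case $I-A\Lambda$ is row stochastic.

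Let $p^k,\hat p^k$ be two trajectories of (1), and let $u^k=p^k-\hat p^k$. By Assumption 1, $\nabla f(p^k)-\nabla f(\hat p^k)=\theta A_ku^k$ with $A_k$ admissible. The accumulated difference $v^k=\sum_{l<k}A_lu^l$ satisfies

$$u^k=u^0-\Lambda v^k,\qquad v^{k+1}=v^k+A_k(u^0-\Lambda v^k).\tag{3}$$

We separate the linear part by setting $z^k=P^ku^0$ and $y^k=v^k-G_k^-u^0$. Then $y^0=0$ and

$$u^k=z^k-\Lambda y^k,\qquad y^{k+1}=(I-A_k\Lambda)y^k+b^k,\qquad b^k=(A_k-aI)z^k.\tag{4}$$

When $\hat p^k=q^k$, we write $v^k(\xi)$ and $y^k(\xi)$. For trajectories started at $q^0+\xi$ and $q^0+\hat\xi$, the corresponding quantities are $v^k(\xi)-v^k(\hat\xi)$ and $y^k(\xi)-y^k(\hat\xi)$.

**Proposition 1** ***(Green Function Comparison).*** *For all $\xi$, $j$, $k$ and $t\ge0$,*

$$tG_k^-e_j\le v^k(\xi+te_j)-v^k(\xi)\le tG_k^+e_j.\tag{5}$$

*Further, for any admissible sequence $A_l$, let $T_{k,l}=(I-A_{k-1}\Lambda)\cdots(I-A_l\Lambda)$ and $T_{k,k}=I$. Then*

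$$\sum_{l=1}^kT_{k,l}\,g\le\kappa G_k^+g\qquad\text{for every }g\ge0.\tag{6}$$

*Proof.* Let $g\ge0$, $w^0=0$ and $w^{l+1}=w^l+A_l(g-\Lambda w^l)$. Substitution gives

$$\begin{aligned}
w^{l+1}-G_{l+1}^-g&=(I-A_l\Lambda)(w^l-G_l^-g)+(A_l-aI)P^lg,\\
G_{l+1}^+g-w^{l+1}&=(I-A_l\Lambda)(G_l^+g-w^l)+(I-A_l)Q^lg.
\end{aligned}$$

By induction, $G_k^-g\le w^k\le G_k^+g$. Taking $g=te_j$ and using (3) proves (5). Since $w^k=\sum_{l<k}T_{k,l+1}A_lg\ge a\sum_{l=1}^kT_{k,l}g$, we also obtain (6). ∎

The next result converts bounds on $y$ into bounds on the allocations.

**Proposition 2** ***(Energy Estimates).*** *For any two trajectories and any integer $K\ge1$,*

$$\sum_{l=0}^{K-1}\|u^l\|^2\le\kappa^2K\|u^0\|^2,\tag{7}$$

$$\sum_{l=2K}^{3K-1}\|u^l\|^2\le8\kappa^2\sum_{l=K}^{3K-1}\Big(\|z^l\|^2+\frac{\|y^l\|^2}{K^2}\Big).\tag{8}$$

*Proof.* Put $w^l=\Lambda y^l$, $E_l=(y^l)^\top w^l\ge0$ and $\delta=y^{l+1}-y^l=-A_lw^l+b^l$. Then

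$$E_{l+1}-E_l=2\delta^\top w^l+\delta^\top\Lambda\delta\le\|w^l+\delta\|^2-\|w^l\|^2 .$$

Now $\|w^l+\delta\|\le(1-a)\|w^l\|+a(\kappa\|b^l\|)$, so convexity of the square gives

$$E_{l+1}-E_l\le-a\|w^l\|^2+\kappa\|b^l\|^2.\tag{9}$$

Sum from $l=0$ and use $\|b^l\|\le(1-a)\|z^l\|$ to get $\sum_{l<K}\|w^l\|^2\le(\kappa-1)^2\sum_{l<K}\|z^l\|^2$. The triangle inequality and $\|z^l\|\le\|u^0\|$ give (7).

For (8), let $\zeta_l=\min\{1,(l-K)/K\}$ for $l\ge K$. Young's inequality gives

$$(\zeta_{l+1}^2-\zeta_l^2)E_l\le\frac{2\zeta_{l+1}}K\|w^l\|\|y^l\|\le\frac a2\zeta_{l+1}^2\|w^l\|^2+\frac{2\kappa}{K^2}\|y^l\|^2.$$

Add $\zeta_{l+1}^2$ times (9) and sum over $K\le l<3K$. The left side telescopes to $E_{3K}\ge0$. Therefore

$$\sum_{l=2K}^{3K-1}\|w^l\|^2\le\kappa^2\sum_{l=K}^{3K-1}\big(2\|z^l\|^2+4\|y^l\|^2/K^2\big).$$

Finally, use $\|u^l\|^2\le2\|z^l\|^2+2\|w^l\|^2$. ∎

### 4.2. Inner-Loop Variance

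The two sides of (5) bound the fluctuations from above and from below.

**Proposition 3** ***(Concentration on a Time Window).*** *Let $1\le K\le K'$. Each $y_i^l(\xi)$ with $K\le l\le K'$ has standard deviation at most $\sigma K'\|P^Ke_i\|$. The same bound holds for $\max_{K\le l\le K'}|y_i^l(\xi)|$.*

*Proof.* By (5), $y_i^l$ is Lipschitz in $\xi_j$ with constant $(G_l^+-G_l^-)_{ij}\le(G_{K'}^+-G_K^-)_{ij}$. The latter constant also applies to the maximum. On an eigenvector of $\Lambda$ with eigenvalue $\mu>0$, the matrix $G_{K'}^+-G_K^-$ acts by

$$0\le\frac{(1-a\mu)^K-(1-\mu)^{K'}}\mu\le(1-a\mu)^K\,\frac{1-(1-\mu)^{K'}}{\mu}\le K'(1-a\mu)^K.$$

For $\mu=0$ it acts by $K'-aK\in[0,K']$. Thus $\|(G_{K'}^+-G_K^-)e_i\|\le K'\|P^Ke_i\|$, and (F1) applies. ∎

**Proposition 4** ***(Persistence of Fluctuations).*** *Let $N=\lceil8\kappa\rceil$. For every agent $i$, every $K\ge1$ and all real numbers $t_l$,*

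$$\sum_{l=K}^{NK-1}\mathbb E|p_i^l-t_l|\ge\frac{\sigma_0}{12}K\|P^{NK}e_i\|.$$

*Proof.* Let $H=\sum_{l=K}^{2K-1}Q^l$. We first show that

$$G_{NK}^--G_K^+\ge H/2.\tag{10}$$

Let $B_k$ count the successes in $k$ independent trials of success probability $a$. Since $P=(1-a)I+aQ$, we have $P^k=\mathbb EQ^{B_k}$. Comparing increments in $k$ gives $G_k^-=\mathbb EG^+_{B_k}$.

Write $B=B_{NK}$. If $B\ge2K$, then $G_B^+-G_K^+\ge H$. Otherwise $G_B^+-G_K^+\ge-G_K^+\ge-2^KH$, because $Q\ge I/2$. Also

$$\mathbb P(B<2K)\le e^{2K}\,\mathbb Ee^{-B}\le e^{2K-8(1-1/e)K}\le e^{-3K}.$$

Since $(1+2^K)e^{-3K}\le1/2$, inequality (10) follows.

Now let

$$\Phi=\frac1\theta\sum_{l=K}^{NK-1}\big(f_i'(p_i^l)-f_i'(t_l)\big),\qquad\Gamma=\tfrac12(H\xi)_i .$$

The variable $\Phi$ differs from $v_i^{NK}(\xi)-v_i^K(\xi)$ by a constant. By (5) and (10), $\Phi-\Gamma$ is nondecreasing in every $\xi_j$. So is the indicator $J$ of $\{\Gamma>0\}$. Facts (F2) and (F3) give

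$$\mathbb E|\Phi|\ge\operatorname{Cov}(\Phi,J)\ge\operatorname{Cov}(\Gamma,J)=\tfrac12\mathbb E|\Gamma|\ge\frac{\sigma_0}{12}\|He_i\|.$$

For $\mu\in[0,1/2]$ we have $(1-\mu)^{2K}\ge e^{-4K\mu}\ge(1-a\mu)^{NK}$. Hence $\|He_i\|\ge K\|P^{NK}e_i\|$. The claim follows from $|\Phi|\le\sum_l|p_i^l-t_l|$. ∎

**Theorem 1** ***(Variance of the Inner Solver).*** *Let $V_l=\mathbb E\|p^l-\mathbb Ep^l\|^2$. For every $K\ge1$,*

$$\frac1K\sum_{l=2K}^{3K-1}V_l\le160\,\kappa^2\sigma^2\operatorname{tr}P^{2K},\qquad\frac1{NK}\sum_{l=K}^{NK-1}V_l\ge\frac{\sigma_0^2}{144N^2}\operatorname{tr}P^{2NK}.$$

*Proof.* Apply (8) to the trajectories generated by $\xi$ and an independent copy, so that $\mathbb E\|u^l\|^2=2V_l$. For $K\le l<3K$ we have $\mathbb E\|z^l\|^2\le2\sigma^2\operatorname{tr}P^{2K}$, and Proposition 3 gives $\mathbb E\|y^l\|^2\le18\sigma^2K^2\operatorname{tr}P^{2K}$. This proves the upper bound.

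For the lower bound, take $t_l=\mathbb Ep_i^l$ in Proposition 4, apply the Cauchy–Schwarz inequality, and sum over $i$. ∎

For linear averaging with equal variances, $V_l=\sigma^2\operatorname{tr}P^{2l}$. Thus, on time windows, general costs change the variance only by constant factors in size and in time.

### 4.3. Inner-Loop Error and Bias

Proposition 3 does not control the mean of $y^k$. The difficulty is that the matrices $A_l$ in (4) depend on the same demands as the vectors they multiply. We average over the starting time of the recursion, so that (6) replaces these matrices by a deterministic one.

**Proposition 5** ***(Growth of the Nonlinear Part).*** *For every $i$ and $k\ge1$,*

$$\big(\mathbb E\,y_i^k(\xi)^2\big)^{1/2}\le100\,\kappa\sigma kR_k .$$

*Proof.* For $K$ a power of two, define

$$Y^K=\max_{K\le l<2K}|y^l|,\qquad M_K=\max_i\mathbb EY_i^K,\qquad X=|Y^K-\mathbb EY^K|,\qquad Z=\max_{K\le l<4K}|z^l|.$$

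Let $K\le l<2K\le k<4K$. By (4), and because the matrices $T_{k,l}$ are row stochastic,

$$|y^k|\le T_{k,l}|y^l|+\sum_{j=l}^{k-1}T_{k,j+1}|z^j|\le M_K\mathbf 1+T_{k,l}X+\sum_{j=1}^kT_{k,j}Z.$$

Average over the $K$ values of $l$ and apply (6), which holds for each realization. Using $G_k^+\le G_{4K}^+$ and maximizing over $k$, we obtain

$$Y^{2K}\le M_K\mathbf 1+\kappa\,G_{4K}^+\big(X/K+Z\big).\tag{11}$$

Proposition 3 gives $\mathbb EX_i\le2\sigma Kr_K$. To bound $Z$, note that $(1-t)t^{\lceil K/2\rceil}\le1/K$ on $[0,1]$. Hence $\|(I-P)P^le_i\|\le r_{\lfloor K/2\rfloor}/K$ for $l\ge K$, and

$$\mathbb EZ_i\le\mathbb E|z_i^K|+\sum_{l=K}^{4K-2}\mathbb E|z_i^{l+1}-z_i^l|\le4\sigma r_{\lfloor K/2\rfloor}.$$

The matrix $G_{4K}^+$ is deterministic with row sums $4K$. Taking expectations in (11) therefore gives

$$M_{2K}\le M_K+24\,\kappa\sigma K\,r_{\lfloor K/2\rfloor}.$$

We have $M_1\le\sigma$, since $|y^1|\le|\xi|$. For $K\ge4$, monotonicity gives $Kr_{K/2}\le4\sum_{l=K/4}^{K/2-1}r_l$. The terms $Kr_{\lfloor K/2\rfloor}$ for $K=1,2$ total at most $3r_0$. Summing over scales yields

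$$M_K\le\sigma+96\kappa\sigma KR_K\le97\kappa\sigma KR_K.$$

Finally, choose $K$ with $K\le k<2K$. Then $|y_i^k|\le Y_i^K$, the standard deviation of $Y_i^K$ is at most $2\sigma KR_K$, and $KR_K\le kR_k$. ∎

**Theorem 2** ***(Error of the Inner Solver).*** *The following hold on every graph.*

1. *For any $q^0$ and $K\ge1$,*
$$\frac1K\sum_{l=2K}^{3K-1}\frac1n\,\mathbb E\|p^l-q^l\|^2\le C\kappa^4\sigma^2R_K^2 .$$
2. *After a warm start, for all $1\le m\le k$,*
$$\frac1n\,\mathbb E\|p^k-p^\star\|^2\le C\kappa^5\sigma^2R_m^2\,(1-\eta\omega\lambda_2)^{k-m}.$$

*Proof.* For statement 1, apply (8) with $\hat p^l=q^l$. For $K\le l<3K$ we have $\mathbb E(z_i^l)^2\le\sigma^2R_K^2$ and $lR_l\le3KR_K$. Proposition 5 completes the bound.

For statement 2, we use two standard estimates. First, the function $f(p)-f(q^0)-\nabla f(q^0)^\top(p-q^0)$ differs from $f$ by a constant on the feasible hyperplane. Comparing its values at $p^\star$ and at $q^0+(\mathbf 1^\top\xi/n)\mathbf 1$ gives $\omega\|p^\star-q^0\|^2\le\theta(\mathbf 1^\top\xi)^2/n$. Thus

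$$\mathbb E\|p^\star-q^0\|^2\le\kappa\sigma^2.\tag{12}$$

Second, as in [3], let $g$ be the projection of $\nabla f(p^l)$ onto $\mathbf 1^\perp$. Smoothness gives $f(p^{l+1})\le f(p^l)-\frac12\eta\lambda_2\|g\|^2$. Strong convexity gives $\|g\|^2\ge2\omega(f(p^l)-f(p^\star))$. The cost gap lies between $\omega/2$ and $\theta/2$ times $\|p^l-p^\star\|^2$, so

$$\|p^k-p^\star\|^2\le\kappa(1-\eta\omega\lambda_2)^{k-l}\|p^l-p^\star\|^2,\qquad l\le k.\tag{13}$$

If $m\ge3$, take $K=\lfloor m/3\rfloor$, for which $R_K\le5R_m$. Average (13) over $2K\le l<3K$, and apply statement 1, (12) and $1/n\le R_m^2$. If $m\le2$, use (13) with $l=0$, together with (12) and $R_m\ge1/2$. ∎

The choice $m=1$ recovers the spectral-gap rate, while $m=k$ gives a bound without $\lambda_2$. Statement 1 also controls single iterates from any start. Indeed, $I-\Lambda A_l$ is column stochastic, so $\|p^l-q^l\|_1$ is nonincreasing, and hence $\frac1n\mathbb E\|p^k-q^k\|_1\le C\kappa^2\sigma R_k$.

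We now show that $R_k$ cannot be replaced by $r_k$. A weighted graph is *vertex transitive* if its weight-preserving automorphisms act transitively on the agents.

**Theorem 3** ***(Sharpness of the Running Mean).*** *Let the graph be vertex transitive, $\kappa>1$ and $\sigma_0>0$. Let $\mu>0$ be an eigenvalue of $\eta\theta L$, and let $1\le k\le1/\mu$. For every $q^0$, there are real-analytic costs satisfying Assumption 1 with $\nabla f(q^0)=0$, and a unit vector $\varphi$, such that*

$$\frac1{\sqrt n}\,\varphi^\top(\mathbb Ep^k-q^0)\ge c\,\frac{\kappa-1}{\kappa^3}\,(\mu k)\,\sigma_0R_k .$$

In particular, the bias has order $R_k$ at the relaxation time $\lfloor1/\mu\rfloor$ of every mode of every vertex-transitive graph.

*Proof.* We first choose $\varphi$. Let $\Pi$ be the orthogonal projection onto the eigenspace of $\mu$, let $\nu$ be its rank, and let $\gamma$ be a standard Gaussian vector. Transitivity gives $\Pi_{ii}=\nu/n$. Hence $\mathbb E\|\Pi\gamma\|_1=\sqrt{2\nu n/\pi}$, while $\mathbb E\|\Pi\gamma\|\le\sqrt\nu$. Some unit eigenvector $\varphi$ therefore has $\|\varphi\|_1\ge\sqrt{2n/\pi}$.

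Next, let $u^l=p^l-q^l$. We claim that, for all costs satisfying Assumption 1 and all $i$,

$$\sum_{l<k}\mathbb E|u_i^l|\ge\frac{\sigma_0}{12N^2}\,kR_k.\tag{14}$$

By transitivity, $\|P^le_i\|=r_l$. For each $j\geq 0$ with $N^{j+1}\le k$, Proposition 4 gives

$$\sum_{l=N^j}^{N^{j+1}-1}\mathbb E|u_i^l|\ge\frac{\sigma_0}{12}N^jr_{N^{j+1}}\ge\frac{\sigma_0}{12N^2}\sum_{l=N^{j+1}}^{N^{j+2}-1}r_l .$$

Also, $\mathbb E|u_i^0|\ge\sigma_0\ge(\sigma_0/N)\sum_{l<N}r_l$. The index ranges on the right cover $0\le l<k$, which proves (14).

Now put $\bar a=(1+a)/2$, $\epsilon=(1-a)/2$ and $h(t)=\sqrt{t^2+\tau^2}-\tau$, where $\tau>0$. With $\operatorname{sgn}0=1$, define the costs by

$$f_i'(q_i^0+t)=\theta\big(\bar a\,t-\epsilon\operatorname{sgn}(\varphi_i)\,h(t)\big).$$

They satisfy Assumption 1 because $|h'|\le1$, and $q^l=q^0$ for all $l$. The sequence $\beta_l=\varphi^\top\mathbb Eu^l$ starts at zero and obeys

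$$\beta_{l+1}=(1-\bar a\mu)\beta_l+\epsilon\mu\sum_i|\varphi_i|\,\mathbb Eh(u_i^l).$$

Since $h\ge0$, and $(1-\bar a\mu)^{k-1}\ge1/e$ for $k\le1/\mu$,

$$\beta_k\ge\frac{\epsilon\mu}e\sum_i|\varphi_i|\sum_{l<k}\mathbb Eh(u_i^l).\tag{15}$$

Choose $\tau=\sigma_0R_k/(24N^2)$. By $h(t)\ge|t|-\tau$ and (14), each inner sum is at least $\sigma_0kR_k/(24N^2)$. The bounds on $\|\varphi\|_1$ and $N\le9\kappa$ finish the proof. ∎

### 4.4. Outer-Loop Gradient Estimate

DiSCRN forms $g=\frac1S\sum_{s=1}^S\nabla_xf(x,\tilde p^s)$ from approximate solutions $\tilde p^s$ for independent samples $\chi^s$. Let $g_\star$ be the same average with exact solutions. As in [1], suppose that $\nabla_xf$ is $\psi_g$-Lipschitz in $p$. The following procedure uses no knowledge of the demand distribution.

**Fixed-Budget Inner Loop**

1. Draw an independent reference sample $\chi^0$, and compute a feasible $\tilde p^0$ with $\|\tilde p^0-p^\star(\chi^0)\|\le\Delta$.
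2. For each $s=1,\dots,S$, let agent $i$ start from $\tilde p_i^0+\chi_i^s-\chi_i^0$.
3. Run exactly $k$ steps of (1), and call the result $\tilde p^s$.

**Corollary 1** ***(Accuracy of a Batch).*** *If $\operatorname{Var}\chi_i\le\sigma^2$ for all $i$, then every $\tilde p^s$ is feasible for its sample. Both $\mathbb E\|\tilde p^s-p^\star(\chi^s)\|^2$ and $\psi_g^{-2}\,\mathbb E\|g-g_\star\|^2$ are at most*

$$C\big(\kappa^5\sigma^2nR_k^2+\kappa^3\Delta^2\big).$$

*Proof.* Feasibility holds because (1) preserves the total. Let $q^0=p^\star(\mathbb E\chi)$. Compare the trajectory $p^l$ of sample $s$ with the trajectory $\hat p^l$ started at $q^0+\chi^s-\chi^0$. Statement 1 of Theorem 2 applies to $\hat p^l$ with variance bound $2\sigma^2$.

By (12), $\mathbb E\|p^0-\hat p^0\|^2\le2\Delta^2+2\kappa\sigma^2$. By (7), the average of $\mathbb E\|p^l-\hat p^l\|^2$ over $2K\le l<3K$ is at most $3\kappa^2$ times this quantity. Applying (12) and (13) as in the proof of Theorem 2, with $m=k$, gives the first bound. The second follows from the Lipschitz condition and convexity of the squared norm. ∎

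Thus only one solve per batch needs a stopping test. The remaining solves are accurate in mean square, rather than certified for each realization.

Larger batches cannot replace inner iterations. Use the initialization of [1] with $k$ steps per sample, take the costs of Theorem 3, and set $f_i(x,p_i)=f_i(p_i)+\psi_gx\varphi_ip_i$ for $x\in\mathbb R$. At $x=0$, Theorem 3 and (12) give, for every $S$,

$$\mathbb E[g-g_\star]\ge\psi_g\Big(c\,\frac{\kappa-1}{\kappa^3}(\mu k)\,\sigma_0\sqrt n\,R_k-\sqrt\kappa\,\sigma\Big).$$

## 5. Case Studies

We evaluate the bounds in two scenarios, both with unit edge weights and a warm start.

### 5.1. Bounded-Degree Scenario

**Corollary 2** ***(A Rate Independent of Network Size).*** *On a connected graph of maximum degree $d_{\max}$, with $\eta=1/(4\theta d_{\max})$, every $k\ge2$ satisfies*

$$\frac1n\,\mathbb E\|p^k-p^\star\|^2\le C\kappa^5\sigma^2\sqrt{\kappa d_{\max}/k}.$$

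*Proof.* We recall the standard path argument for return probabilities. Let $w=P^le_i$ with $l\geq1$, and let $M=\max_jw_j$. Then $\|w\|^2\le M$, and

$$\eta\omega\,w^\top Lw=e_i^\top(I-P)P^{2l}e_i\le(P^l)_{ii}/l\le M/l.$$

At most $2/M$ vertices have $w_j\ge M/2$. If $M>2/n$, a path with at most $2/M$ edges therefore joins a maximizer to a vertex with $w_j<M/2$. The Cauchy–Schwarz inequality along this path gives $w^\top Lw\ge M^3/8$. It follows that $r_l^2\le2/n+\sqrt{8/(\eta\omega l)}$, and so $R_m^2\le C\big(1/n+(\eta\omega m)^{-1/2}\big)$.

Apply Theorem 2 with $m=\lceil k/2\rceil$. The bound $\lambda_2\ge4/n^2$ [17] gives $n^{-1}(1-\eta\omega\lambda_2)^{k-m}\le C(\eta\omega k)^{-1/2}$, which absorbs the term $1/n$. ∎

### 5.2. Torus Scenario

Consider the torus $(\mathbb Z/D\mathbb Z)^d$, with $n=D^d$ and $\eta=1/(8d\theta)$. Let $\kappa>1$, and let the $\xi_i$ have a common nondegenerate law. In this subsection, constants may depend on $d$, $\kappa$ and that law, and $\asymp$ denotes equality up to such constants.

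**Corollary 3** ***(Critical Dimension Four).*** *There is $c_0>0$ such that, for $2\le k\le c_0D^2$,*

$$\sup_f\ \frac1n\,\mathbb E\|p^k-p^\star\|^2\asymp
\begin{cases}
k^{-d/2},&d\le3,\\
k^{-2}\log^2k,&d=4,\\
k^{-2},&d\ge5,
\end{cases}$$

*where the supremum is over costs satisfying Assumption 1. If the costs are all quadratic, or all identical, the error is $O(k^{-d/2})$ in every dimension.*

*Proof.* The eigenvalues of $\Lambda$ are $\frac1{2d}\sum_{t=1}^d\sin^2(\pi j_t/D)\asymp\|j\|^2/D^2$, where $j\in\mathbb Z^d$ and $-D/2<j_t\le D/2$. Comparison with Gaussian sums gives

$$r_l^2=\tfrac1n\operatorname{tr}P^{2l}\asymp(l+1)^{-d/2},\qquad l\le D^2.$$

Hence $R_k^2$ has the three orders displayed, and Theorem 2 gives the upper bound.

Consider the eigenvalues $\frac1{2d}\sin^2(\pi j/D)$ for $1\le j\le D/2$. The first is at most $5/D^2$, the last is at least $3/(8d)$, and consecutive ratios are at most $4$. For $k\le D^2/5$, one of them therefore satisfies $1/(4d)\le\mu k\le1$. Theorem 3 and (12) then provide costs with

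$$\Big(\frac1n\,\mathbb E\|p^k-p^\star\|^2\Big)^{1/2}\ge cR_k-\sigma\sqrt{\kappa/n}.$$

Since $R_k\ge c\,c_0^{-d/4}n^{-1/2}$, the last term is absorbed when $c_0$ is small.

For quadratic costs the dynamics are affine, so $\mathbb Ep^l=q^0$. For identical costs the same identity follows from translation invariance and conservation of the total. In either case, Theorem 1 can replace statement 1 in the proof of Theorem 2. This gives the bound $O(r_{\lfloor k/3\rfloor}^2)$. ∎

The extremal costs depend on $k$. For $d\ge5$, only their placement needs to. Take $\tau=\sigma_0$ and keep only $l=0$ in (15). Jensen's inequality gives $\mathbb Eh(\xi_i)\ge(\sqrt2-1)\sigma_0$, so two fixed analytic cost shapes already produce a bias of order $1/k$.

The bias can be avoided by ignoring the costs at first. The feasible point $q^0+P^k\xi$ takes $k$ rounds to compute, and by (12) its root-mean-square error per agent is at most $(1+\sqrt\kappa)\sigma r_k$. For $d\ge4$, this is of smaller order than the worst-case error of $k$ gradient steps.

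## 6. Conclusion

We determined how the inner solver of DiSCRN responds to independent random demands. Its variance follows that of linear averaging, whereas its worst-case error follows the running mean of the linear error. The difference is a bias, which dominates on tori of dimension four and higher.

The upper bounds hold on all connected graphs. The matching lower bound on the bias is proved for vertex-transitive graphs, and the powers of $\kappa$ have not been optimized. It remains to decide whether independently drawn costs restore the linear rate, and to treat several resources, where the order comparison of Proposition 1 is not available in general.
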